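# Policy Search in Coverable, Efficiently Samplable MDPs Is Equivalent to PAC Learning of Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T$-step MDPs with two actions, transitions sampled by an unknown circuit of size $\sigma$, and coverability at most $C$. We prove that two statements are equivalent. The first is that Boolean circuits can be PAC learned from noise-free examples in polynomial time. The second is that, in every such MDP, a policy within $\epsilon$ of the best size-$\sigma$ policy can be found from traces in time $\mathrm{poly}(\sigma,T,C,1/\epsilon)$.

The reduction needs no resets, exploratory distribution, planner, or assumption about value functions. Its main step builds exploration distributions whose circuit size does not compound with the horizon. Both statements are false if one-way functions exist, so the content of the theorem is that exploration in these MDPs adds no hardness of its own.

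## 1 Introduction

Is learning to act any harder than learning to classify? There are three reasons to expect so.

1. The agent must find its own data, and random actions may reach the important states with exponentially small probability.
2. Nothing labels a state as worth exploring.
3. Each learning problem is built from solutions to earlier ones. If a learner returns a circuit of size $S^2$ for a target of size $S$, then $T$ nested calls give size $S^{2^T}$.

Langford and Zadrozny [16] gave two reductions from reinforcement learning to classification. One has a global guarantee, but uses a generative model and time $2^T$. The other uses only traces and polynomial time, but its guarantee is local. They close by asking whether learning problems can be sorted into equivalence classes under reductions.

We place a broad family of exploration problems in the same class as binary classification. Suppose that circuits can be learned from noise-free examples in polynomial time. Then, for any MDP whose transitions are sampled by a small circuit, we can compete with *all* small policies using only traces. The factor $2^T$ is replaced by a polynomial in the *coverability* $C$ of [25]. The converse holds too.

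Coverability never exceeds $2^T$ and is often far smaller. It is at most $d$ when the transitions have rank $d$. It is also at most $d$ in a Block MDP with $d$ controllable latent states, even if the observations contain an arbitrary exogenous Markov process.

The reduction learns a model and, inside it, distributions that cover each pair of timesteps. Extending a cover by one step makes it worse. To repair it, we estimate the largest probability with which each proposed state can be reached, and reject proposals accordingly. The classifier learner then compresses the result into a circuit of fixed size.

### 1.1 Past Work

PSDP [4] obtains a global guarantee from classification when it is supplied with distributions covering a good policy. We use it as a last step, after constructing those distributions.

Xie et al. [25] showed that coverability permits sample-efficient exploration, by an optimistic search that is not computationally efficient. The efficient relaxations of Amortila, Foster and Krishnamurthy [1] use a known covering distribution or the stronger *pushforward* coverability. The efficient algorithm of [17] uses pushforward coverability and resets. With no assumption on the form of the dynamics, coverability does not suffice for policy search even statistically [15].

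The closest equivalence is due to Rohatgi and Foster [20], building on [18]. Under a regularity condition, they show that regression on pairs of states is necessary and sufficient for reward-free learning in Block MDPs. Golowich, Moitra and Rohatgi [8] separate exploration from regression on single states. These results concern a fixed class of decoders. Our learner handles all circuits, and in exchange we need neither latent states nor realizable regression problems.

In complexity theory, Xiao [24] relates classification to distribution learning, and Hirahara and Nanashima [11] derive average-case learning from the absence of one-way functions. Our guarantee is worst-case over environments.

The tools of Section 2 are assembled from familiar ideas, credited as they appear. The contribution is in Sections 3 and 4.

## 2 Elements of the Reduction

### 2.1 Definitions

Circuit size counts inputs and outputs as well as gates. Logarithms are base 2.

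A *classifier learner* receives a bound $S$ and independent examples $(x,c(x))$, where $x$ has an arbitrary distribution and $c$ is a Boolean circuit of size at most $S$. It halts in time $\mathrm{poly}(S)$ and, with probability at least $2/3$, outputs a circuit with error at most $1/4$.

An MDP has $n$-bit states, actions $\{0,1\}$, and an arbitrary initial distribution. Its transitions $P_t$ are given by $s_{t+1}=G(t,s_t,a_t,r_t)$, where $G$ is an unknown circuit of size at most $\sigma$ and $r_t$ consists of fresh random bits. The reward $R(s)\in[0,1]$ is a field of the state. The value of a policy is

$$\eta(\pi)=E^\pi\,\frac1T\sum_{t=1}^T R(s_t).$$

The MDP has *coverability* at most $C$ if $\sum_z\max_\pi P^\pi(s_t=z)\le C$ for every $t$, where the maximum is over all policies. The only access is through the *trace model*: we submit a policy, which may depend on the history, and observe one run.

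A *policy learner* receives $\sigma,T,C,\epsilon$ and the trace model of such an MDP. It halts in time $\mathrm{poly}(\sigma,T,C,1/\epsilon)$ and outputs a circuit $\hat\pi(t,s_0,s_t)$. With probability at least $2/3$, it must satisfy $\eta(\hat\pi)\ge\eta(\pi)-\epsilon$ for every deterministic circuit $\pi(t,s_t)$ of size at most $\sigma$.

Define

$$V_{i,h}(x,z)=\max_\pi P^\pi(s_h=z\mid s_i=x),\qquad U_{i,h}(x)=\sum_zV_{i,h}(x,z).$$

For each $z$, one policy attains this maximum from all $x$. Switching to that policy at time $i$ shows that

$$E^\pi\, U_{i,h}(s_i)\le C\quad\text{for every }\pi. \tag{1}$$

A *sampler* is a circuit with an input and random bits. A *test* is a circuit whose outputs are numbers in $[-1,1]$. A kernel $\nu(z|x)$ is *explicit* if a circuit computes the dyadic probability of each bit of $z$ given $x$ and the preceding bits. We can then sample $\nu$, evaluate it, and condition it on a prefix.

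For finite measures, $\alpha\le_\delta\beta$ means $\sum(\alpha-\beta)_+\le\delta$. We use the standard fact that if two joint laws are within $\delta$ in total variation (TV), their conditional laws are within $2\delta$ on average.

Two conventions shorten the proofs. Arithmetic and uniform choices are carried out to polynomially many bits, and the exponentially small rounding errors are not displayed. Each algorithm in this section can be made to fail with probability $2^{-b}$ at a cost polynomial in $b$, so we suppress failure probabilities.

Until the converse in Section 4.1, we assume that a classifier learner exists.

### 2.2 From noisy labels to classification

The first lemma removes noise by majority amplification (compare [6]). It then uses a hybrid argument, as in [14, 21].

**Lemma 1.** *(Auditing) There is a $\mathrm{poly}(S/\delta)$-time algorithm which takes samples $(x,y)$ with $|x|\le S$ and $y\in[-1,1]$. It either finds a test $h$ with $E[h(x)y]\ge\delta'=1/\mathrm{poly}(S/\delta)$, or correctly reports that $E[g(x)y]<\delta$ for all tests $g$ of size $S$.*

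*Proof.* Suppose $E[gy]\ge\delta$. Since $g$ is an average of its thresholded versions, we may take $g$ to be $\pm1$-valued and of size $O(S)$. Round $y$ randomly to $\pm1$, preserving its mean.

Draw a uniform sign $b$ and form the example $((x_1,by_1),\dots,(x_N,by_N))$ with label $b$. The circuit $\mathrm{sign}\sum_lg(x_l)\cdot(by_l)$ returns $b$ except with probability $e^{-N\delta^2/2}$. The learner uses $\mathrm{poly}(NS)$ examples. For a suitable $N=\mathrm{poly}(S/\delta)$, this circuit therefore labels all of them correctly with probability $0.99$. So with probability at least $0.65$, the learned classifier $c$ predicts $b$ with error at most $0.26$. In that case

$$E[c\mid b=1]-E[c\mid b=-1]\ge0.96.$$

Choose a uniform position. Hard-wire fresh samples $(x,y)$ before it and fresh samples $(x,-y)$ after it. Put

$$h(x)=\tfrac12\big(c(\dots,(x,1),\dots)-c(\dots,(x,-1),\dots)\big).$$

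By telescoping, the mean of $E[hy]$ over these choices is at least $0.48/N$. Hence $E[hy]\ge0.28/N$ with probability at least $0.2/N$. Repeat the experiment and check the candidates on fresh samples. ∎

The next lemma is the boosting argument behind multicalibration [10].

**Lemma 2.** *(Calibration) Given samples $(x,y)$ with $|x|\le S$ and $y\in[-1,1]^d$, the following can be learned in time $\mathrm{poly}(S,d,1/\delta)$.*

*(a) A circuit $f(x)\in[-1,1]^d$, with $O(\log(d/\delta))$ bits per coordinate, such that*
$$|E\langle g(x,f(x)),\,y-f(x)\rangle|\le\delta$$
*for all tests $g$ of size $S$. If $y$ is nonnegative, $f$ can be taken nonnegative.*

*(b) A circuit $c(x)\in\{1,\dots,d\}$ such that*
$$E\big[g(x)\big(\langle\lambda(x),y\rangle-y_{c(x)}\big)\big]\le\delta$$
*for all size-$S$ circuits computing a weight $g(x)\in[0,1]$ and a probability vector $\lambda(x)$.*

*Proof.* Maintain a predictor $F$, initially zero, and let $f$ be $F$ rounded to within $\delta/(2d)$. Apply Lemma 1 with threshold $\delta/(4d)$ and a polynomially larger size bound. The input is $(x,f(x),l)$ for a uniform coordinate $l$, and the label is $(y_l-F_l(x))/2$.

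If $h$ is found, add $\delta'h$ to $F$ and clip to the range of $y$. This lowers $E\|y-F\|^2/d$, which starts at most 1, by at least $3\delta'^2$. Each round only appends gates to the existing circuit, so sizes add. When no $h$ is found, $|E\langle g,y-F\rangle|\le\delta/2$ for all $g$, which gives (a).

For (b), take $c=\arg\max_lf_l$ and apply (a) to the test $g\cdot(\lambda-\mathbf e_c)$, where $\mathbf e_c$ is a unit vector. The inner product of this test with $f$ is nonpositive. ∎

The size of the output depends on the size of the tests. *It does not depend on the cost of generating the samples.* This is what will stop circuit sizes from compounding.

### 2.3 From distributions to classification

We use one known result from cryptography.

**Fact.** *If a classifier learner exists, then there is an algorithm with the following property. For every circuit $F$ and $\delta>0$, given $F$ and $F(r)$ for uniform $r$, it returns $r'$ in time $\mathrm{poly}(|F|/\delta)$ such that $(r',F(r))$ is within $\delta$ of $(r,F(r))$ in TV.*

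A learner distinguishes every efficient function family from a random function [22]. The reductions of [7, 9, 12] turn this into the stated inverter. They apply to each circuit $F$ separately; see [3, 19] for this auxiliary-input form.

**Lemma 3.** *(Explicit Forms) Let $G$ be a sampler of size $S$ with $k$ output bits. In time $\mathrm{poly}(S/\delta)$ we can do the following.*

*(a) Given $G$, compute an explicit kernel within $\delta$ of $G(x,\cdot)$ in TV for every $x$.*

*(b) Given only samples $(x,G(x,r))$, with $x$ arbitrarily distributed, learn an explicit kernel with expected TV error at most $\delta$. Its bit probabilities have $O(\log(k/\delta))$ digits.*

*Proof.* Let $p_l$ be the true conditional probability of bit $l$. The TV error is at most the sum over $l$ of the expected errors in $p_l$.

(a) Invert the map from $r$ to the first $l-1$ bits of $G(x,r)$, and read bit $l$ of $G(x,r')$. The mean of this bit approximates $p_l$ with expected error $\delta/(2k)$. Average polynomially many runs with hard-wired coins. By Hoeffding's inequality and a union bound, this is within $\delta/(2k)$ of the mean on all $2^{O(S)}$ inputs at once.

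(b) Let $\delta'=\delta/(3k)$. By the proof of (a), a small circuit $\bar p_l$ has $E|\bar p_l-p_l|\le\delta'$. Predict bit $l$ by Lemma 2(a) with accuracy $\delta'$. The test $\mathrm{sign}(\bar p_l-f)$ gives $E|\bar p_l-f|\le2\delta'$, so $E|p_l-f|\le3\delta'$. ∎

If the data have no small sampler, we cannot hope to learn their law. We can still learn a small kernel against which no small gambler wins, in the spirit of defensive forecasting [23].

**Lemma 4.** *(Compression) Let $K\ge2$. Given samples $(x,z)$ from any distribution on strings of length at most $S$, we can learn an explicit kernel $\nu$ in time $\mathrm{poly}(S,K,1/\delta)$ such that*
$$E\big[g(x)\,I\big(p(z|x)>K\nu(z|x)\big)\big]\le\frac2K\,E[g(x)]+\delta$$
*for every explicit kernel $p$ and every $[0,1]$-valued test $g$ of size $S$.*

*Proof.* Let $z$ have $n$ bits, and let $\beta\in[1/(8n),1/(4n)]$ be a power of two. For $l=1,\dots,n$, use Lemma 2(a) with accuracy $\delta'=\delta\beta/(4n)$ to predict $z_l$ from $(x,z_{<l},\nu_1,\dots,\nu_{l-1})$. Call the prediction $f_l$, and give bit $l$ the probability $\nu_l=\beta+(1-2\beta)f_l$. Earlier predictions enter as short numerical features, so the size of the tests does not depend on the circuits that computed them.

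Let $Z_l=p(z_{\le l}|x)/\nu(z_{\le l}|x)$, frozen once it exceeds $K$. Before freezing, step $l$ multiplies $Z_{l-1}$ by $A_l+B_l(z_l-f_l)$, where

$$A_l=\frac{p_lf_l}{\nu_l}+\frac{(1-p_l)(1-f_l)}{1-\nu_l}\le\frac1{1-2\beta},\qquad B_l=\frac{p_l}{\nu_l}-\frac{1-p_l}{1-\nu_l}.$$

Since $|B_l|\le1/\beta$, the quantity $(\beta/K)\,gZ_{l-1}B_l\,I(Z_{l-1}\le K)$ is a test of polynomial size. Therefore

$$E[gZ_l]\le\frac{E[gZ_{l-1}]}{1-2\beta}+\frac{2K\delta'}\beta.$$

As $(1-2\beta)^{-n}\le2$, we get $E[gZ_n]\le2E[g]+K\delta$. Finally, $p>K\nu$ implies $Z_n>K$, so Markov's inequality applies. ∎

## 3 Reachability with an Imperfect Model and a Classifier (Reach)

Let $M^+$ be a known MDP whose steps are computed by a circuit from $m$ random bits. Let $M^*$ be an unknown MDP on the same states, with optimal reaching probabilities $V^*$. Fix times $i<h$, a start $x$, and a goal $z$.

We want a number that is at least the probability with which a small policy reaches $z$ in $M^+$, and at most about $V^*_{i,h}(x,z)$. Both may be exponentially small. Ordinary planning in $M^+$ will not do, because the best route to $z$ may exploit a rare error in the model. Instead we enforce the Bellman inequalities on a logarithmic scale, and only on average over a given distribution.

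First split each step into bits. A *node* is $u=(j,s,w)$, where $i\le j<h$ and $w$ has at most $m+1$ bits. The first bit of $w$ is an action and the rest are random bits.

- If $|w|\le m$, the children of $u$ are $u^b=(j,s,wb)$ for $b\in\{0,1\}$.
- If $|w|=m+1$, both children are $(j+1,s',\emptyset)$, where $s'$ is the next state computed by $M^+$. A run takes branch 0 here.

Nodes with $1\le|w|\le m$ are *chance nodes*. A run starts at $u_0=(i,x,\emptyset)$, visits $\ell=(h-i)(m+2)$ nodes, and ends at a *leaf* $(h,s,\emptyset)$.

At a node with $|w|=m+1$ and action $a$, define

$$\kappa(u)=\left(1-\frac{P^*_j(s'|s,a)}{P^+_j(s'|s,a)}\right)_+,$$

and let $\kappa=0$ elsewhere. The mean of $\kappa$ over the $m$ random bits is the TV error of the model at $(s,a)$.

A *potential* is a function $v$ from nodes to $[-n,1]$. It is extended by $0$ at the leaf $z$ and by $-n$ at other leaves. For $\theta\in[0,1]$, let

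$$\Delta v(u,\theta)=\theta v(u^1)+(1-\theta)v(u^0)-v(u)+(H(\theta)-1)\,I(u\text{ is a chance node}),$$

where $H$ is binary entropy. Then $|\Delta v|\le n+2$.

Put $\zeta=1/(200\ell(n+2))$. A *selector* assigns to each node either a value $\theta$ on a dyadic grid of mesh at most $\zeta/\ell$, or the symbol *skip*, for which $\Delta v=0$. Given an explicit distribution $\rho$ on nodes and a power of two $\Lambda\ge1$, define

$$\Phi(v,c)=v(u_0)+\Lambda\,E_{u\sim\rho}\,\Delta v(u,c(u)).$$

Strings that encode no node contribute zero.

**Algorithm Reach**(model $M^+$, start $x$, goal $z$, distribution $\rho$, bounds $\Lambda,S$)

Start with $v_1=0$ on all nodes. For $k=1,\dots,J=640(n+1)^2\Lambda^2$:

1. Learn a selector $c_k$ by Lemma 2(b). The input is $u\sim\rho$, the label is the vector $\Delta v_k(u,\cdot)/(n+2)$, and the accuracy is $1/(10\Lambda(n+2))$.
2. Compute a circuit $\hat\psi_k$ approximating the gradient of $\Phi(\cdot,c_k)$, as described below.
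3. On nodes, let $v_{k+1}$ be $v_k-\hat\psi_k/(128\Lambda^2)$, clipped to $[-n,1]$.

Output: an estimate $Y$ of $\min_k\Phi(v_k,c_k)$, accurate to $1/2$ by sampling.

For step 2, draw $u\sim\rho$ and let $\theta=c_k(u)$. Choose $(u',y)$ uniformly from

$$(u_0,1),\qquad(u,-\Lambda),\qquad(u^0,\Lambda(1-\theta)),\qquad(u^1,\Lambda\theta),$$

replacing the last three labels by zero on a skip. The law $\tau$ of $u'$ does not depend on $k$. With $\psi_k=4E[y\mid u']$,

$$\Phi(v,c_k)-\Phi(v',c_k)=E_\tau[\psi_k\cdot(v-v')]. \tag{2}$$

Apply Lemma 3(a) to the sampler that outputs $u'$ followed by a bit of mean $(1+y/\Lambda)/2$. The conditional probability of that bit gives $\hat\psi_k$ with $|\hat\psi_k|\le4\Lambda$ and $E_\tau|\hat\psi_k-\psi_k|\le0.1/(n+1)$.

### 3.1 Analysis

Consider a deterministic policy run from $x$ in $M^+$, and an event $F\subseteq\{s_h=z\}$ of positive probability. Let $\phi(u,b)$ be the probability, given $F$, of visiting $u$ and taking branch $b$. Write $\phi(u)=\phi(u,0)+\phi(u,1)$. We call $F$ a *witness* if:

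- $\phi\le_\zeta\Lambda\rho$ as measures on nodes, and
- some circuit of size $S$ computes $\bar\phi\ge0$ with $\sum_{u,b}|\bar\phi(u,b)-\phi(u,b)|\le\zeta$.

**Theorem 1.** *(Robust Reachability) Assume a classifier learner exists. Reach runs in time polynomial in $S,\Lambda,\ell,1/\delta$ and the sizes of $M^+$ and $\rho$. With probability at least $1-\delta$:*

*(a) $Y\ge\log P(F)-1$ for every witness $F$;*

*(b) $Y\le\log\big(V^*_{i,h}(x,z)+2^{-n}\big)+1+2(n+1)\Lambda\,E_\rho\kappa$.*

The model's error enters only through its mean under $\rho$.

*Proof.* (a) Let $\theta(u)=\phi(u,1)/\phi(u)$. Let $\bar\theta(u)$ be the same ratio for $\bar\phi$, rounded to the grid, with $0/0=0$. Consider the randomized selector $\lambda$ that chooses $\bar\theta(u)$ with probability $\min(1,\bar\phi(u)/(\Lambda\rho(u)))$ and otherwise skips. Its size has a polynomial bound independent of $k$, and we use that bound in step 1. Thus $\Phi(v_k,c_k)\ge\Phi(v_k,\lambda)-0.1$.

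The witness conditions give

$$\sum_u\big|\min(\bar\phi(u),\Lambda\rho(u))-\phi(u)\big|\le2\zeta,\qquad\sum_u\phi(u)|\bar\theta(u)-\theta(u)|\le2\zeta.$$

For the second bound, note that before rounding $\phi(u)(\bar\theta-\theta)=\bar\theta\phi(u,0)-(1-\bar\theta)\phi(u,1)$. This expression vanishes when $\bar\phi$ replaces $\phi$.

We also have $|H(\theta)-H(\bar\theta)|\le2\sqrt{|\theta-\bar\theta|}$ and $\sum_u\phi(u)=\ell$. So for any potential $v$, the value $\Phi(v,\lambda)$ is within $4\zeta(n+2)+2\sqrt{2\ell\zeta}<0.2$ of

$$v(u_0)+\sum_u\phi(u)\Delta v(u,\theta(u))=\sum_{u\text{ chance}}\phi(u)\big(H(\theta(u))-1\big). \tag{3}$$

The equality holds because $v$ telescopes along each run, and runs in $F$ end at a leaf of value 0.

Given $F$, the $(h-i)m$ random bits are uniform on a set of density $P(F)$. Their entropy is $(h-i)m+\log P(F)$. Each node is a function of the earlier bits, so the chain rule bounds this entropy by $\sum_{u\text{ chance}}\phi(u)H(\theta(u))$. Hence (3) is at least $\log P(F)$. It follows that $\Phi(v_k,c_k)\ge\log P(F)-0.3$ for every $k$, proving (a).

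(b) Extend $V^*$ to nodes and leaves. At $(j,s,\emptyset)$ use $V^*_{j,h}(s,z)$. At a chance node average the two children. When $|w|=m+1$, multiply the child's value by $1-\kappa(u)$. Let $v^*$ be the potential equal to $\log(V^*+2^{-n})$ on nodes. Its prescribed leaf values are no larger than this formula. We claim that

$$\Delta v^*(u,\theta)\le2(n+1)\kappa(u)\quad\text{for all }u,\theta. \tag{4}$$

There are three cases.

- If $w=\emptyset$, then $V^*(u^a)=\sum_{s'}\min(P^+_j,P^*_j)(s'|s,a)\,V^*_{j+1,h}(s',z)\le V^*(u)$ for both actions.
- At a chance node, use $H(\theta)-1+\theta\log A_1+(1-\theta)\log A_0\le\log\frac{A_0+A_1}2$.
- If $|w|=m+1$, then $\Delta v^*\le\min(-\log(1-\kappa),\,n+1)\le2(n+1)\kappa$.

Step 3 is projected gradient descent [26] at each node, with step $\xi=1/(128\Lambda^2)$. Expanding $(v_{k+1}(u)-v^*(u))^2$ and summing over $k$ gives

$$\frac1J\sum_k\hat\psi_k(u)\big(v_k(u)-v^*(u)\big)\le\frac{(n+1)^2}{2\xi J}+8\xi\Lambda^2<0.2.$$

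At leaves $v_k=v^*$. Average over $\tau$, replace $\hat\psi_k$ by $\psi_k$ at a cost of $0.1$, and use (2). This gives $\min_k\Phi(v_k,c_k)\le\max_k\Phi(v^*,c_k)+0.3$. Now (4) proves (b).

Finally, the sizes of $c_k$ and $\hat\psi_k$ are bounded independently of $k$. The size of $v_k$ therefore grows additively, and the running time is polynomial. ∎

The entropy term in $\Delta v$ is the usual variational device of risk-sensitive control; see [2].

## 4 RL with a Trace Model and a Classifier (RLCover)

Add a flag bit to the states, so that some string $\bot$ is never produced by the environment. We still write $n$ for the length. Make $\bot$ absorbing with reward 1.

From now on, each state is also *tagged* with the initial state of its run. Circuits may read the tag, and kernels preserve it. Sums over next states range over the $2^n$ strings with the same tag. Inequality (1) is unchanged.

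Let $K$ be the least power of two above $400CT^2/\epsilon$. The learned model will use $m=O(n\log(n/\delta))$ random bits per step. We write $O_*(\delta)$ for $\delta$ times a fixed polynomial in $n,m,T,K$. *This notation never hides a circuit size.* Since $m$ is logarithmic in $1/\delta$, we can choose an inverse polynomial $\delta\le1/(5T)$ that makes every $O_*(\delta)$ term below at most $1/K$.

**Algorithm RLCover**(trace model, classifier learner)

Let $\pi_0$ be a constant policy. For $k=1,\dots,K$:

1. Learn a model from traces of $\pi_0,\dots,\pi_{k-1}$.
2. For $h=0,\dots,T-1$, build a cover $\nu_{i,h}$ for each $i<h$, and then a set $D_h$ of unfamiliar states.
3. Learn $\pi_k$ in the optimistic model that sends unfamiliar states to $\bot$.

Output: the best of $\pi_1,\dots,\pi_K$, after estimating each value to within $\epsilon/4$ from traces.

The optimistic state comes from R-max [5]. We now specify one round. The size bounds supplied to the subroutines are fixed at the end of the proof.

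**The model.** Let $q_t$ be the average law of $s_t$ under $\pi_0,\dots,\pi_{k-1}$. Use traces to draw $s\sim q_t$, a uniform action, and the next state. Lemma 3(b) gives $\hat P_t$, which we make absorbing at $\bot$, such that

$$E_{q_t}e_t\le\delta^3,\qquad e_t(s)=\max_a\mathrm{TV}\big(\hat P_t(\cdot|s,a),P_t(\cdot|s,a)\big).$$

Define two MDPs that both move from $D_t$ to $\bot$ at time $t$. Outside $D_t$, the MDP $M^+$ follows $\hat P_t$, while $M^*$ follows $P_t$. Their TV distance is at most $e^+_t=e_t\,I(s\notin D_t)$.

The covers $\nu_{i,j}(s_j|s_i)$ are explicit kernels, with $\nu_{j,j}$ the identity. Let $\mu_j$ be the law obtained by drawing $s_0$ from a trace and applying $\nu_{0,j}$.

**The unfamiliar states.** Let $\omega_{i,j}$ be the law obtained by drawing from $\mu_i$ and applying $\nu_{i,j}$. Let $\omega$ be its average over $i\le j$. Apply Lemma 2(b), with accuracy $\delta^3$, to an equal mixture of two kinds of examples:

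- $s\sim\omega$ with label $(0,\delta)$;
- $s\sim q_j$ with label $(0,-1)$.

Let $D_j$ be the set on which the second coordinate is chosen.

**The covers.** Fix $i<h$, and use the nodes of Section 3. From a state $x$ at time $i$, consider the following *proposal*.

1. Choose $j$ uniformly from $\{i,\dots,h-1\}$, and draw $s_j\sim\nu_{i,j}(\cdot|x)$.
2. Choose $w\in\{0,1\}^{m+1}$ uniformly. It determines a step of $M^+$ to $s_{j+1}$.
3. If $j+1<h$, draw $s_{h-1}\sim\nu_{j+1,h-1}(\cdot|s_{j+1})$ and take a step of $M^+$ with a uniform action.
4. Output $z=s_h$ and $u=(j,s_j,w')$, where $w'$ is a prefix of $w$ of uniformly random length.

Let $\rho(z,u|x)$ be an explicit form of the proposal, accurate to $\delta$, with $z$ generated first. Put $B=4\ell K^2$, and let $\Lambda$ be the least power of two at least $BK$.

To make one example, draw $x\sim\mu_i$ and $z\sim\rho(\cdot|x)$. Run Reach with the node distribution $\rho(\cdot|x,z)$ to obtain $Y$. Set an acceptance bit $\chi$ to 1 with probability

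$$\min\left(1,\frac{2^{Y+1}}{B\,\rho(z|x)}\right).$$

Apply Lemma 4 to these examples, with context $(x,\chi)$, and let $\nu_{i,h}(z|x)=\nu(z|x,1)$.

**The policy.** This step is PSDP [4] in $M^+$. For $t=T-1,\dots,0$, draw $x\sim\mu_t$. Label each action by the normalized return of a rollout that starts with that action and continues with $c_{t+1},\dots,c_{T-1}$. Learn $c_t$ by Lemma 2(b) with accuracy $\delta$. Let $\pi_k=(c_0,\dots,c_{T-1})$.

### 4.1 Analysis

**Theorem 2.** *(Equivalence) The following are equivalent.*

1. *A classifier learner exists.*
2. *A policy learner exists. That is, in every two-action MDP with size-$\sigma$ transitions and coverability at most $C$, traces suffice to come within $\epsilon$ of the best size-$\sigma$ policy in time $\mathrm{poly}(\sigma,T,C,1/\epsilon)$.*

Table 1 compares this with earlier reductions. The rows assume different things of the supervised learner.

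| Reduction | Access | Environment | Cost in $T$ | Guarantee |
|---|---|---|---|---|
| RLGen [16] | generative model | any | exponential | global |
| RLTrace [16] | traces | any | polynomial | local |
| PSDP [4] | given distributions | any | polynomial | covered policies |
| Pair regression [20] | traces | Block MDP | polynomial | policy cover |
| RLCover | traces | small circuit, coverable | polynomial in $T,C$ | all small policies |

**Table 1.** Reductions from reinforcement learning to supervised learning.

*Proof.* First assume (2). Given a classification problem with target $c$, take $T=1$ and let $s_0$ be a random example. Move to one of two fixed states, with reward $I(a=c(s_0))$. One labeled example simulates one trace, coverability is at most 2, and the policy $c$ has value 1. With $\epsilon=1/4$, the output policy is the required classifier.

Now assume (1). Fix a best deterministic policy $\pi$ of size at most $\sigma$. Steps 1 to 6 concern a single round.

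**Step 1: the model is accurate on the covers.** We show that

$$q_j(D_j)\le2\delta,\qquad E_{\omega_{i,j}}\,e^+_j\le\delta\quad(i\le j). \tag{5}$$

Some $[0,1]$-valued circuit $\bar e$ of size $\mathrm{poly}(\sigma/\delta)$ is within $\delta^3$ of $e_j$ everywhere. To obtain it, take an explicit form $\bar P$ of $P_j$. Estimate $E_{s'\sim\hat P}(1-\bar P/\hat P)_+$ with hard-wired coins, as in Lemma 3(a).

In Lemma 2(b), compare with the first coordinate using weight 1. This gives $q_j(D_j)\le\delta\,\omega(D_j)+2\delta^3\le2\delta$. Next compare with the second coordinate using weight $\bar e$. This gives

$$\delta\,E_\omega[\bar e\,I(s\notin D_j)]\le E_{q_j}\bar e+2\delta^3\le4\delta^3.$$

So $E_\omega e_j^+\le5\delta^2$. Since $\omega_{i,j}\le T\omega$, (5) follows.

**Step 2: covered runs.** Let $p_{i,j}(\cdot|x)$ be the law of $s_j$ given $s_i=x$ when $\pi$ runs in $M^+$. Let $\bar p_{i,j}$ be an explicit form accurate to $\delta$. Call the pair $(i,j)$ *covered* on a run if $i=j$ or

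$$\bar p_{i,j}(s_j|s_i)\le K\nu_{i,j}(s_j|s_i).$$

For every $x$,

$$p_{i,j}(\cdot|x)\,I(\text{covered})\le_\delta K\nu_{i,j}(\cdot|x). \tag{6}$$

Let $\alpha_i(x)$ be the probability in $M^+$ that $s_i=x$ and all pairs $(0,j)$ with $j\le i$ are covered. By (6), $\alpha_i\le_\delta K\mu_i$.

There is a $[0,1]$-valued test $g_i$ with

$$\|Kg_i\mu_i-\alpha_i\|_1\le4\delta. \tag{7}$$

For $i=0$ take $g_0=1/K$. For $i>0$, consider the sampler that starts from $s_0$ and outputs $s_i$ together with the indicator that those pairs are covered. Its explicit form gives an approximation $\bar\alpha_i(x|s_0)$ with $L_1$ error $2\delta$. Take $g_i=\min(1,\bar\alpha_i/(K\nu_{0,i}))$. The only covers appearing in $g_i$ are the $\nu_{0,j}$.

Couple runs of $\pi$ in $M^+$ and $M^*$ maximally at each step. By (5) and $\omega_{j,j}=\mu_j$,

$$P\big(\text{the runs separate at a step }j\text{ with }(0,0),\dots,(0,j)\text{ covered}\big)\le\sum_{j,x}\alpha_j(x)e_j^+(x)\le T(K+1)\delta. \tag{8}$$

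For the next three steps, fix $i<h\le T-1$. Define the accepted measure and its mass by

$$W(z|x)=B\,\rho(z|x)\,P(\chi=1\mid x,z),\qquad W(x)=\sum_zW(z|x)\le B.$$

**Step 3: $W$ dominates $\pi$.** Fix $x$, omit it from the notation, and run $\pi$ in $M^+$ from $s_i=x$. Let $F$ be the event that all pairs within $[i,h-1]$ are covered. Put

$$\gamma(z)=P(F,\ s_h=z),\qquad\gamma(z,u)=P(F,\ s_h=z,\ \text{the run visits }u).$$

Compare this run with the proposal at one of the $\ell$ levels $(j,|w|)$. Apply (6) to the stretch $(i,j)$ and, when present, to $(j+1,h-1)$. Each costs a factor $K$ after discarding mass $\delta$. The at most two uniform actions cost a factor 4, and choosing the level costs a factor $\ell$. Summing over levels and passing to the explicit form gives

$$\gamma(z,u)\le_{\delta_1}B\rho(z,u),\qquad\delta_1=(2\ell+B)\delta. \tag{9}$$

Taking $u=u_0$ also gives $\gamma(z)\le_{\delta_1}B\rho(z)$.

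Let $\phi_z(u,b)$ be the visiting probabilities given $F$ and $s_h=z$. Take an explicit form of the sampler that outputs $(I(F),s_h,u,b)$ at a uniform level of the run. Let $\bar\phi_z$ be $\ell$ times its conditional law given $(1,z)$. Then

$$\sum_z\gamma(z)\,\|\bar\phi_z-\phi_z\|_1\le4\ell\delta. \tag{10}$$

Discard $z$ if any of the following holds:

- $\gamma(z)\le\rho(z)/K$;
- $\sum_u(\gamma(z,u)-B\rho(z,u))_+>\zeta\gamma(z)$;
- $\|\bar\phi_z-\phi_z\|_1>\zeta$.

By (9) and (10), the discarded goals have $\gamma$-mass at most $1/K+O_*(\delta)$.

For any other goal, $B\rho(z,u)/\gamma(z)\le\Lambda\rho(u|z)$, so $F\cap\{s_h=z\}$ is a witness. Theorem 1(a) gives $W(z|x)\ge(1-\delta)\min(B\rho(z),\gamma(z))$. Consequently,

$$\gamma(\cdot|x)\le_{1/K+O_*(\delta)}W(\cdot|x). \tag{11}$$

**Step 4: $W$ has small mass.** Let $\bar\kappa(x)=E_{\rho(\cdot|x)}\kappa(u)$. The proposal uses uniform random bits at step $j$, so (5) gives $E_{\mu_i}\bar\kappa=O_*(\delta)$. Hence $\sum_x\alpha_i(x)\bar\kappa(x)=O_*(\delta)$.

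By Markov's inequality, the last term in Theorem 1(b) exceeds 1 with probability at most $2(n+1)\Lambda\bar\kappa(x)$ over $z\sim\rho(\cdot|x)$. For the other goals, $2^{Y+1}\le8(V^*_{i,h}(x,z)+2^{-n})$ unless Reach fails. Writing $U^*(x)=\sum_zV^*_{i,h}(x,z)$, we obtain

$$W(x)\le\min\big(B,\ 8(U^*(x)+1)\big)+B\big(\delta+2(n+1)\Lambda\bar\kappa(x)\big).$$

The MDP $M^*$ only diverts probability from the true MDP to $\bot$. By (1), the mean of $U^*(s_i)$ under $\pi$ in $M^*$ is at most $C+1$. The coupling (8) transfers the bound on the truncated term to $\alpha_i$ at a cost of $BT(K+1)\delta$. Since $C\ge1$,

$$\sum_x\alpha_i(x)W(x)\le8(C+2)+O_*(\delta)\le24C+O_*(\delta). \tag{12}$$

The proposal lost a factor $B$, but the leading term here depends only on $C$. This keeps the quality of the covers from decaying with $h$.

**Step 5: the new pair is covered.** Let $N_x=\{z:\bar p_{i,h}(z|x)>K\nu_{i,h}(z|x)\}$. Apply Lemma 4 with the kernel $\bar p_{i,h}$ and the test $g_i(x)\chi$. Multiply by $BK$ and use (7), then (12):

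$$\sum_x\alpha_i(x)W(N_x|x)\le\frac2K\sum_x\alpha_i(x)W(x)+O_*(\delta)\le\frac{48C}K+O_*(\delta).$$

Consider the event that all pairs ending before $h$ are covered but $(i,h)$ is not. By the Markov property, its probability is at most $\sum_x\alpha_i(x)\gamma(N_x|x)$. By (11), this is at most $50C/K$.

A run with an uncovered pair has one with the earliest endpoint. Summing over at most $T^2/2$ pairs gives

$$P(\text{some pair is uncovered})\le25CT^2/K\le\epsilon/16. \tag{13}$$

**Step 6: $\pi_k$ is optimistic.** Write $\eta^+$ and $\eta^*$ for values in $M^+$ and $M^*$. Let $Q_t$ be the action values of $\pi_k$ in $M^+$. Let $\pi'$ follow $\pi$ until the first time $t$ at which $(0,t)$ is uncovered, and follow $\pi_k$ from then on. Telescoping the values of $\pi_k$ along a run of $\pi'$ gives

$$\eta^+(\pi')-\eta^+(\pi_k)=\sum_{t,x}\alpha_t(x)\big(Q_t(x,\pi(t,x))-Q_t(x,c_t(x))\big)\le T(K+4)\delta.$$

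The inequality uses (7) and Lemma 2(b) with weight $g_t$.

We have $\eta(\pi)\le\eta^*(\pi)$, because $\bot$ pays the maximum reward. By (8) and (13), $\eta^*(\pi)\le\eta^+(\pi)+\epsilon/16+O_*(\delta)$. By (13), $\eta^+(\pi)\le\eta^+(\pi')+\epsilon/16$. Together these give

$$\eta(\pi)\le\eta^+(\pi_k)+\epsilon/4. \tag{14}$$

**Step 7: optimism is rarely misleading.** This counting argument follows [25]. Let $d_t^k$ be the true law of $s_t$ under $\pi_k$. In round $k$, put $b^k_t=\max(e_t,I(s\in D_t))$ and write $q_t^k$ for $q_t$. Then $E_{q^k_t}b^k_t\le3\delta$. Coupling $M^+$ with the true MDP gives

$$\eta^+(\pi_k)-\eta(\pi_k)\le\sum_tE_{d_t^k}\,b_t^k. \tag{15}$$

Fix $t$, and let $d^{\max}(x)$ be the largest probability of $s_t=x$ under any policy. Its sum over tagged states is $E\,U_{0,t}(s_0)\le C$.

For each $x$, consider the rounds in which $\sum_{l<k}d_t^l(x)<d^{\max}(x)$. They contribute at most $2d^{\max}(x)$ to $\sum_kd^k_t(x)$. In every other round, $d^k_t(x)\le k\,q_t^k(x)$. Therefore

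$$\sum_{k=1}^KE_{d_t^k}\,b_t^k\le2C+3K^2\delta.$$

The right side of (15) thus averages at most $2CT/K+3TK\delta\le\epsilon/4$ over the rounds. By (14), some $\pi_k$ has true value at least $\eta(\pi)-\epsilon/2$. The final selection loses at most another $\epsilon/2$.

**Step 8: sizes do not compound.** The size of each learned object is controlled by the tests that the proof applies to it. We can therefore fix all size bounds in the following order.

1. The models $\hat P_t$ depend on the size of $G$.
2. The sets $D_j$ depend on the size of $\bar e$, which involves only $G$ and $\hat P_j$. This bounds the sizes of $M^+$ and all $\bar p_{i,j}$.
3. The covers $\nu_{0,h}$ depend on the size of $\bar p_{0,h}$, since $g_0$ is constant. This bounds the sizes of all $g_i$.
4. The other covers $\nu_{i,h}$ and the classifiers $c_t$ depend on the sizes of $\bar p_{i,h}$, $g_i$ and $\pi$.
5. The circuits $\rho$ and $\bar\phi_z$ are explicit forms of samplers built from the objects above. They determine the bound $S$ given to Reach, and its running time.

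Each bound is a fixed polynomial in the preceding bounds and in $\sigma,T,K,1/\delta$. The same five bounds serve for every timestep and round. Reach and the policies of earlier rounds only generate samples, so they are part of no test. The total time is therefore $\mathrm{poly}(\sigma,T,C,1/\epsilon)$.

Failures inside Reach were included in Steps 3 and 4. A union bound over the remaining polynomially many calls gives success probability at least $2/3$. ∎

## 5 Discussion

### 5.1 Scope of the Assumptions

**Coverability.** Polynomial dependence on $C$ is unavoidable. As in [13], take a binary tree with $C$ absorbing leaves, one of them rewarding, and let $T=2\log C$. The transitions and the optimal policy have small circuits, yet finding the leaf takes $\Omega(C)$ traces.

Nor can we simply replace coverability by statistical learnability. An MDP can display a formula and reward the agent for writing a satisfying assignment. Nothing about this MDP is unknown, but solving it is NP-hard. Extending Theorem 2 to it would prove that learning circuits implies $\mathrm{NP}\subseteq\mathrm{BPP}$, which faces the barriers of [3].

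**The competitors.** We compete with small policies. This gives near-optimality whenever a small near-optimal policy exists. We do not prove that one always does.

**The learner.** The theorem needs a learner for general circuits, and the learner's own code appears inside some tests through Lemma 3. It does not convert a learner for one restricted class into a reinforcement learner for that class. It is therefore consistent with the separations in [8, 20]. The polynomials are large, and we make no claim of practicality.

### 5.2 Implications

The contrapositive of Theorem 2 limits what a hardness result can show. Suppose some family of MDPs with small transition circuits, polynomial coverability and small optimal policies cannot be learned from traces in polynomial time. Then circuits cannot be learned in polynomial time from noise-free examples. This includes low-rank MDPs and exogenous Block MDPs that meet the circuit conditions.

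The converse direction used only $T=1$ and $C=2$. So, at the level of polynomial time, the whole class is as easy as its one-step case with noiseless rewards, where there is nothing to explore.

Two questions remain. Can one compete with the unrestricted optimal policy? Does the equivalence survive if coverability is assumed only for small policies?
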